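\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gm}{\textsf{GaussMark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\kl}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\hnull}{\mathbf{H_0}}
\newcommand{\halt}{\mathbf{H_A}}

\title{One Key at a Time: A Short Proof of the\\ Power Guarantee for GaussMark}
\author{Claude}
\date{Autonomous unpublished manuscript}

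\begin{document}
\maketitle

\begin{abstract}
The \gm{} scheme of Block, Rakhlin, and Sekhari watermarks a language model by
adding a Gaussian key to its weights. Their power theorem says that, for an
$\eta$-strongly concave log-likelihood in $d$ parameters, the detector misses
with probability at most $(1+\eta\sigma^2)^{-d/2}$ times an exponential moment
of the gradient norm. In this work, we prove that theorem, with the same
hypotheses and constants, by integrating one pointwise inequality. No auxiliary
lemma is needed. The argument shortens the original by holding the key fixed,
and so proves more: a bound for each individual key, whose average is the
theorem. The same inequality handles linear softmax models, autoregressive
softmax models, and non-Gaussian keys. We also show that the exponent in the
theorem cannot be improved.
\end{abstract}

\section{Introduction}

As text written by Language Models (LMs) becomes harder to tell from text
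written by people, providers have turned to \emph{watermarking}: generation is
made to depend on a secret key, and a detector later tests for this dependence.
Such a detector needs two guarantees: (a) it should seldom flag text that was
written without the key, and (b) it should seldom miss text that was written
with it.

\citet{block2025} introduced \gm{}, in which the key
$\xi\sim\cN(0,\sigma^2\eye_d)$ is added to the weights $\theta$ and the detector
correlates $\xi$ with the gradient of the log-likelihood. Guarantee (a) is
immediate for this scheme, and most of the analysis concerns (b). The one result
of their paper designated a theorem (Theorem~G.6; we use the numbering of the
arXiv version) shows that, for $\eta$-strongly log-concave models and detection
threshold $\tau$,
\begin{equation}\label{eq:intro}
\Pr(\text{miss})\le(1+\eta\sigma^2)^{-d/2}\cdot
\E_{y\sim p_\theta}\big[e^{\tau\sigma\nrm{\nabla\log p_\theta(y)}}\big].
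\end{equation}
Its proof fixes the text and integrates over the half-space of keys that miss
it, using a lemma on truncated Gaussian integrals. Linear softmax models are
treated separately, by way of a second lemma.

In this work, we fix the key and integrate over the texts that it misses. The
two pointwise estimates that we use are those of \citet{block2025}. Our
observation is that, for a fixed key, they already finish the argument, and the
half-space computation can be removed. Our contributions are the following.

\begin{itemize}
\item In Section~\ref{sec:analysis}, we prove \eqref{eq:intro} at full strength
in a few lines, as the average of a bound that holds for every key
(Theorem~\ref{thm:main}).
\item In Section~\ref{sec:softmax}, we recover the power formula and quantile
bound of \citet{block2025} for linear softmax models, and extend the analysis to
models that are softmax only token by token.
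\item In Section~\ref{sec:consequences}, we show that the exponent in
\eqref{eq:intro} is optimal, that random signs can replace the Gaussian key, and
how the bound applies to finite response sets.
\end{itemize}

\section{Problem Setup and Prerequisites}

This section fixes notation for tests, for models, and for the watermark. The
setting is that of \citet{block2025}.

\subsection{Hypothesis Testing}

A test observes a sample and decides whether to reject a null hypothesis
$\hnull$ in favor of an alternative $\halt$, each of which is a set of
distributions. It has \emph{level} $\alpha$ if it rejects with probability at
most $\alpha$ under every member of $\hnull$. It has \emph{power} $1-\beta$ if
it fails to reject with probability at most $\beta$ under every member of
$\halt$. A statistic $P$ is a \emph{$p$-value} if $\Pr(P\le a)\le a$ for all
$a\in[0,1]$ under every member of $\hnull$.

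\subsection{Language Models}

All statements concern one arbitrary prompt, which we omit from the notation. A
model is a family $(p_\vartheta)_{\vartheta\in\R^d}$ of positive probability
densities on a response space $\cY$, with respect to a common $\sigma$-finite
measure. For discrete $\cY$ this is counting measure, and integrals are sums. We
assume that $\vartheta\mapsto\log p_\vartheta(y)$ is differentiable for each
$y$. The unwatermarked weights are $\theta$, and the \emph{score} of a response
is
\[
g(y):=\nabla_\vartheta\log p_\vartheta(y)\big|_{\vartheta=\theta}.
\]

\begin{definition}[Strong log-concavity]
For $\eta>0$, the model is \emph{$\eta$-strongly log-concave} at $\theta$ if,
for all $y\in\cY$ and $\xi\in\R^d$,
\begin{equation}\label{eq:slc}
p_{\theta+\xi}(y)\le p_\theta(y)\,e^{\ip{\xi}{g(y)}-\eta\nrm{\xi}^2/2}.
\end{equation}
\end{definition}

This is Definition~G.5 of \citet{block2025} with both sides exponentiated.

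\subsection{Watermarking with \gm{}}

The generator draws $\xi\sim\nu:=\cN(0,\sigma^2\eye_d)$, where $\sigma>0$, and
then $y\sim p_{\theta+\xi}$. This joint law is $\halt$. The null $\hnull$
consists of all laws under which $\xi\sim\nu$ is independent of $y$. Given
$\alpha\in(0,1)$, the detector sets $\tau:=\Phi^{-1}(1-\alpha)$ and rejects when
\[
\psi(y,\xi):=\frac{\ip{\xi}{g(y)}}{\sigma\nrm{g(y)}}>\tau .
\]
We put $\psi=-\infty$ when $g(y)=0$. The responses missed by the key $\xi$ thus
form the set
\[
A_\xi:=\big\{y\in\cY:\ip{\xi}{g(y)}\le\tau\sigma\nrm{g(y)}\big\}.
\]
Ties and zero scores are counted as misses, so our upper bounds on the miss
probability hold however these cases are resolved. In particular they cover the
test $\psi\ge\tau$.

\paragraph{Additional Notation.}
We write $\Phi$ for the standard normal distribution function, $\nrm{\cdot}$ for
the Euclidean norm, and $Z$ for a $\cN(0,\eye_d)$ vector. The symbols
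$\Pr_\vartheta$ and $\E_\vartheta$ refer to $y\sim p_\vartheta$. Finally,
\[
m(\xi):=\Pr\nolimits_{\theta+\xi}(A_\xi),\qquad
\overline m:=\E_{\xi\sim\nu}[m(\xi)],\qquad
M:=\E_\theta\big[e^{\tau\sigma\nrm{g(y)}}\big]\in(0,\infty].
\]
The detector has power $1-\beta$ exactly when $\overline m\le\beta$.

\section{Level and Power of \gm{}}

We first explain where the saving comes from, and then give the statements and
the main proof.

\subsection{Motivation}\label{sec:motivation}

The set of pairs $(\xi,y)$ on which the detector fails can be sliced in two
ways. For fixed $y$, the slice is a half-space of keys. This is the right way to
compute the level, and \citet{block2025} use it for the power as well. They
change measure from $p_{\theta+\xi}$ to $p_\theta$, bound the likelihood ratio,
exchange the two expectations, evaluate a Gaussian integral over the half-space
(their Lemma~G.2), and lastly bound the resulting value of $\Phi$ by one.

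For fixed $\xi$, the slice is $A_\xi$. It can be a complicated set of texts, but
its shape is irrelevant. On $A_\xi$, the watermarked density is at most a
function of the text alone times a function of the key alone. The first factor
integrates to $M$, and the second is the desired bound.

\subsection{Theoretical Analysis}\label{sec:analysis}

For completeness we begin with the level. The proof, in
Appendix~\ref{app:level}, is the original one.

\begin{proposition}[{\citealp[Proposition~3.2]{block2025}}]\label{prop:level}
The detector has level $\alpha$, and $1-\Phi(\psi(y,\xi))$ is a $p$-value.
\end{proposition}

We now come to the main result. Part (ii) is Theorem~G.6 of \citet{block2025},
and part (i) strengthens it.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1)$, and let the model be $\eta$-strongly log-concave at
$\theta$.
\begin{enumerate}
\item[(i)] Every key $\xi\in\R^d$ satisfies $m(\xi)\le Me^{-\eta\nrm{\xi}^2/2}$.
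\item[(ii)] We have $\overline m\le M(1+\eta\sigma^2)^{-d/2}$. Hence the detector
has power $1-\beta$ whenever
\[
d\ge\frac{2\log M+2\log(1/\beta)}{\log(1+\eta\sigma^2)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in A_\xi$, inequality \eqref{eq:slc} gives
\begin{equation}\label{eq:key}
p_{\theta+\xi}(y)\le
p_\theta(y)\,e^{\tau\sigma\nrm{g(y)}}\cdot e^{-\eta\nrm{\xi}^2/2}.
\end{equation}
Integrating the left side over $A_\xi$ and the right side over all of $\cY$
proves (i). Averaging (i) over $\xi$ proves (ii), because each of the $d$
independent coordinates contributes the factor
$\int_\R(2\pi\sigma^2)^{-1/2}e^{-(\eta+\sigma^{-2})t^2/2}\,dt
=(1+\eta\sigma^2)^{-1/2}$.
\end{proof}

This completes the proof of the main theorem, and nothing below is needed for
it. Note that part (i) uses neither the law of the key nor the value of $\tau$,
and that it uses \eqref{eq:slc} only at the key in question.

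The same step applies to any differentiable model. Let
\[
B(\xi,y):=\log p_\theta(y)+\ip{\xi}{g(y)}-\log p_{\theta+\xi}(y)
\]
be the gap between the log-likelihood and its tangent at $\theta$, so that
\eqref{eq:slc} reads $B\ge\eta\nrm{\xi}^2/2$.

\begin{proposition}\label{prop:gap}
For every model, every key $\xi$, and every $b\in\R$,
\[
m(\xi)\le Me^{-b}+\Pr\nolimits_{\theta+\xi}\big(B(\xi,y)<b\big).
\]
\end{proposition}

\begin{proof}
On $A_\xi\cap\{y:B(\xi,y)\ge b\}$ we have
$p_{\theta+\xi}(y)\le p_\theta(y)e^{\tau\sigma\nrm{g(y)}}e^{-b}$, so this set has
probability at most $Me^{-b}$. On the rest of $A_\xi$ we have $B(\xi,y)<b$.
\end{proof}

\subsubsection{Linear Softmax Model}\label{sec:softmax}

\begin{definition}
A model on a discrete space $\cY$ is a \emph{linear softmax model} if
$p_\vartheta(y)=e^{\ip{\vartheta}{\varphi(y)}-F(\vartheta)}$ for a feature map
$\varphi:\cY\to\R^d$ and a normalizing function $F:\R^d\to\R$.
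\end{definition}

For these models the gap does not depend on $y$. It equals
$K(\xi):=\log\E_\theta[e^{\ip{\xi}{g(y)}}]$. For $\delta\in(0,1)$, let
\[
\Gamma_\delta(\xi):=\inf\big\{t\in\R:
\Pr\nolimits_\theta(\ip{\xi}{g(y)}\le t)\ge1-\delta\big\}
\]
be the $(1-\delta)$-quantile of $\ip{\xi}{g(y)}$. The next two results are proved
in Appendix~\ref{app:softmax}.

\begin{proposition}\label{prop:softmax}
In a linear softmax model, every key $\xi$ satisfies
\begin{equation}\label{eq:softmax}
m(\xi)=\E_\theta\big[e^{\ip{\xi}{g(y)}-K(\xi)}\,\mathbb{I}\{\psi(y,\xi)\le\tau\}\big]
\le Me^{-K(\xi)}\le\frac{M}{\delta}\,e^{-\Gamma_\delta(\xi)}.
\end{equation}
In particular, the detector has power $1-\beta$ if
$\sigma\Lambda_\sigma\ge\log\frac1{\delta\beta}$, where
\[
\Lambda_\sigma:=-\frac1\sigma\log\E_{\xi\sim\nu}\E_\theta
\big[e^{\tau\sigma\nrm{g(y)}-\Gamma_\delta(\xi)}\big].
\]
\end{proposition}

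The average over $\xi$ of the equality in \eqref{eq:softmax} is Proposition~3.4
of \citet{block2025}. The last assertion is their Corollary~3.5 with two
corrections, which we explain in Appendix~\ref{app:statements}.

A product of token-level softmax distributions need not be a linear softmax
model, since the normalizing constants depend on the prefix. The gap, however,
is additive over tokens.

\begin{corollary}\label{cor:auto}
Let $\cV$ be finite, let $\cY=\cV^T$, and let
$p_\vartheta(v_{1:T})=\prod_{t=1}^Tp_\vartheta(v_t\mid v_{<t})$, where each
conditional distribution is a linear softmax model. Then, for every $\xi$ and
$b$,
\[
m(\xi)\le Me^{-b}+\Pr\nolimits_{\theta+\xi}\bigg(\sum_{t=1}^T
\kl\big(p_\theta(\cdot\mid v_{<t})\,\big\|\,p_{\theta+\xi}(\cdot\mid v_{<t})\big)
<b\bigg).
\]
\end{corollary}

Thus a key is detected with high probability once the KL divergence that it
accumulates along a typical generation is well above $\log M$.

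\section{Consequences and Examples}\label{sec:consequences}

We next examine how tight the bound is and where it applies.

\subsection{Does the Shorter Proof Lose Anything?}

The half-space integral in the original proof produces an extra factor
$\Phi(\tau\sqrt{1+\eta\sigma^2})$, which is dropped there before the theorem is
reached. For $\alpha\le1/2$ this factor lies between $1-\alpha$ and $1$. No other
argument can improve the exponent either, as we show in
Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix $\alpha\in(0,1/2]$ and $\sigma,\eta>0$, and let
$p_\vartheta=\cN(\vartheta,\eta^{-1}\eye_d)$. This model is $\eta$-strongly
log-concave, and as $d\to\infty$,
\[
\log M=o(d)\qquad\text{and}\qquad
\log\overline m=-\frac d2\log(1+\eta\sigma^2)+o(d).
\]
\end{proposition}

\subsection{Must the Key be Gaussian?}

Draw $\xi$ uniformly from $\{-\sigma,\sigma\}^d$, and use the threshold
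$\tau=\sqrt{2\log(1/\alpha)}$ in both the detector and $M$. The inequality of
\citet{hoeffding1963} states that
$\Pr(\ip{\xi}{u}\ge t\sigma\nrm{u})\le e^{-t^2/2}$ for every fixed $u\ne0$ and
$t>0$. Conditioning on $y$ then shows that the level is $\alpha$. All keys now
have $\nrm{\xi}^2=\sigma^2d$, so for an $\eta$-strongly log-concave model,
Theorem~\ref{thm:main}(i) gives
\[
m(\xi)\le Me^{-\eta\sigma^2d/2}\qquad\text{for every }\xi\in\{-\sigma,\sigma\}^d.
\]
At the price of a larger threshold, the power guarantee holds whichever key is
drawn.

\subsection{What if the Response Set is Finite?}\label{sec:finite}

Suppose that $\nrm{g}\le R$, as is the case for some $R$ when $\cY$ is finite.
Integrating \eqref{eq:slc} over $\cY$ gives
$1\le e^{R\nrm{\xi}-\eta\nrm{\xi}^2/2}$, which fails when $\nrm{\xi}>2R/\eta$. So
such a model cannot satisfy \eqref{eq:slc} for all keys. Our bound still applies
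to each key at which \eqref{eq:slc} does hold. If $S$ is a measurable set of such
keys, then averaging over $S$ and using $m\le1$ elsewhere gives
\[
\overline m\le M(1+\eta\sigma^2)^{-d/2}+\nu(\R^d\setminus S).
\]

Alternatively, one can use the exact gap. Take the linear softmax model with
$\cY=\{-1,1\}^d$, $\varphi(y)=y$, and $\theta=0$. Then $g(y)=y$,
$M=e^{\tau\sigma\sqrt d}$, and $K(\xi)=\sum_i\log\cosh\xi_i$. By
\eqref{eq:softmax},
\[
\overline m\le e^{\tau\sigma\sqrt d}\,\big(\E[1/\cosh(\sigma Z_1)]\big)^d,
\]
which is exponentially small in $d$ for any fixed $\alpha$ and $\sigma$.

\section{Related Works}

\paragraph{Power of \gm{}.}
The closest work is \citet{block2025}. The scheme, Proposition~\ref{prop:level},
the statement of Theorem~\ref{thm:main}(ii), the softmax power formula, and the
use of a quantile are all theirs. The estimate \eqref{eq:key} appears inside an
expectation in their proof of the theorem, and their proof of Corollary~3.5 drops
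an indicator in the way that we do here. \citet[Theorem~B.2]{zhao2025} state a
power guarantee for \gm{} under the same concavity hypothesis, and also bound the
power of a fine-tuned variant in the softmax setting. We have not examined their
proofs, so the comparison in Section~\ref{sec:motivation} is with
\citet{block2025} only.

\paragraph{Error Bounds from Likelihood Ratios.}
Comparing two densities on the error region of a test is a classical device
\citep{neyman1933,chernoff1952}. For concave log-likelihoods, $B$ is the
divergence of \citet{bregman1967} generated by $-\log p_\vartheta(y)$. Its
identification with a KL divergence in exponential families is standard, as is
the exponential tilting in Appendix~\ref{app:softmax}. Within watermarking,
\citet{li2024} use Chernoff bounds to study the Type-II error of token-level
schemes. \citet[Theorem~4.5]{shekhar2026} bound the miss probability of a
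likelihood-ratio detector by an exponential term plus the probability of an
atypical generation, a split of the same kind as in Proposition~\ref{prop:gap}.

\paragraph{Guarantees for a Fixed Key.}
\citet{dao2026} point out that a provider uses one key for many texts, and show
empirically that the false positive rate of that key can exceed the average over
keys. Theorem~\ref{thm:main}(i) concerns the other kind of error for a fixed key.
It holds for every threshold, including the more conservative ones that they
recommend.

\section{Discussion}

We proved the power theorem for \gm{} by integrating the single inequality
\eqref{eq:key}. We close with what this approach does and does not provide.

\paragraph{Advantages of the Argument.}
The proof needs no lemma, no exchange of expectations, and no geometry of
half-spaces. The Gaussian law enters only in the final average. The strongly
log-concave and softmax guarantees become two cases of
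Proposition~\ref{prop:gap}.

\paragraph{Limitations of the Argument.}
Our proof is a shortening of the original and shares its starting point. The
level is still controlled only on average over the key. For a transformer, our
bounds are useful only given estimates of $M$ and $B$, which we do not supply. We
also do not treat edited text.

\paragraph{Future Directions.}
For a given text, $B(\xi,y)$ can be computed from the quantities that the
detector already evaluates and one forward pass of the watermarked model.
Measuring it would show how much of the observed power of \gm{} is explained by
Proposition~\ref{prop:gap}.

\appendix

\section{Theoretical Analysis}

Theorem~\ref{thm:main} was proved in full in Section~\ref{sec:analysis}. This
appendix proves the supplementary results and relates our statements to the
printed ones.

\subsection{Level of \gm{}}\label{app:level}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
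Under $\hnull$, conditioning on $y$ leaves $\xi\sim\nu$. If $g(y)\ne0$, then
$\psi$ is the inner product of $\xi/\sigma$ with a fixed unit vector, so it is
standard normal. The detector then rejects with probability $\alpha$, and
$1-\Phi(\psi)$ is uniform on $[0,1]$. If $g(y)=0$, the detector does not reject
and $1-\Phi(\psi)=1$. Averaging over $y$ gives both claims.
\end{proof}

The same conditioning shows that $\{\psi=\tau\}$ has probability zero under
$\hnull$. It has probability zero under $\halt$ too, since $\halt$ has a density
with respect to $\nu\otimes p_\theta$. The tests $\psi>\tau$ and $\psi\ge\tau$
therefore have the same level and power.

\subsection{Linear Softmax Distributions}\label{app:softmax}

\begin{proof}[Proof of Proposition~\ref{prop:softmax}]
The score $g(y)=\varphi(y)-\nabla F(\theta)$ differs from $\varphi(y)$ by a
constant vector. As functions of $y$, therefore,
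$p_{\theta+\xi}\propto p_\theta e^{\ip{\xi}{\varphi}}
\propto p_\theta e^{\ip{\xi}{g}}$. Normalizing,
\begin{equation}\label{eq:tilt}
p_{\theta+\xi}(y)=p_\theta(y)\,e^{\ip{\xi}{g(y)}-K(\xi)}.
\end{equation}
Summing over $A_\xi$ gives the equality in \eqref{eq:softmax}. Equation
\eqref{eq:tilt} also says that $B(\xi,y)=K(\xi)$, so
Proposition~\ref{prop:gap} with $b=K(\xi)$ gives the first inequality. The second
follows from the definition of the quantile and Markov's inequality:
\[
\delta\le\Pr\nolimits_\theta\big(\ip{\xi}{g(y)}\ge\Gamma_\delta(\xi)\big)
\le e^{K(\xi)-\Gamma_\delta(\xi)}.
\]
Averaging \eqref{eq:softmax} over $\xi$ yields
$\overline m\le e^{-\sigma\Lambda_\sigma}/\delta$, which proves the last
assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:auto}]
Fix a prefix $h$, and let $g_h$ and $K_h$ be the functions $g$ and $K$ of the
model $p_\vartheta(\cdot\mid h)$. By \eqref{eq:tilt}, every $v\in\cV$ satisfies
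\begin{equation}\label{eq:token}
\log p_\theta(v\mid h)+\ip{\xi}{g_h(v)}-\log p_{\theta+\xi}(v\mid h)=K_h(\xi).
\end{equation}
Differentiating $\sum_vp_\vartheta(v\mid h)=1$ shows that $g_h$ has mean zero
under $p_\theta(\cdot\mid h)$. Averaging \eqref{eq:token} under this distribution
thus gives
$K_h(\xi)=\kl(p_\theta(\cdot\mid h)\,\|\,p_{\theta+\xi}(\cdot\mid h))$. Summing
\eqref{eq:token} over the pairs $(h,v)=(v_{<t},v_t)$ gives
$B(\xi,v_{1:T})=\sum_tK_{v_{<t}}(\xi)$. Now apply Proposition~\ref{prop:gap}.
\end{proof}

\subsection{Optimality of the Exponent}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $g(y)=\eta(y-\theta)$, and expanding the square shows that \eqref{eq:slc}
holds with equality. Since $\alpha\le1/2$, we have $\tau\ge0$. Fix
$\varepsilon\in(0,1)$ and put $a=\tau\sigma\sqrt\eta$.

Under $p_\theta$ the score is distributed as $\sqrt\eta Z$. From
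$a\nrm{Z}\le a^2/(2\varepsilon)+\varepsilon\nrm{Z}^2/2$ we get
\[
1\le M\le e^{a^2/(2\varepsilon)}(1-\varepsilon)^{-d/2}.
\]
As $\varepsilon$ is arbitrary, $\log M=o(d)$. The upper bound on $\overline m$
now follows from Theorem~\ref{thm:main}.

Under $p_{\theta+\xi}$ the score is distributed as $\eta\xi+\sqrt\eta Z$, so for
$\xi\ne0$,
\[
m(\xi)\ge\Pr\nolimits_{\theta+\xi}\big(\ip{\xi}{g(y)}\le0\big)
=\Phi(-\sqrt\eta\,\nrm{\xi}).
\]
For $u\ge0$, integrating the normal density over $[u,u+1]$ and using
$(u+1)^2\le(1+\varepsilon)u^2+1+1/\varepsilon$ gives
$\Phi(-u)\ge c_\varepsilon e^{-(1+\varepsilon)u^2/2}$, where
$c_\varepsilon=(2\pi)^{-1/2}e^{-(1+1/\varepsilon)/2}$. Hence
\[
\overline m\ge c_\varepsilon\big(1+(1+\varepsilon)\eta\sigma^2\big)^{-d/2}.
\]
Take logarithms, divide by $d$, and let $d\to\infty$ and then
$\varepsilon\to0$.
\end{proof}

\subsection{Relation to the Printed Statements}\label{app:statements}

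\paragraph{The remark after Theorem~G.6.}
\citet{block2025} follow their theorem with a variant in which $\log M$ is
replaced by $\tau\sigma\Lambda$. The printed definition of $\Lambda$ appears to
omit a logarithm and an expectation. If it is read as
$\Lambda=\sup_{\lambda>0}\lambda^{-1}\log\E_\theta[e^{\lambda\nrm{g(y)}}]$, then
for $\tau>0$ the choice $\lambda=\tau\sigma$ gives $\log M\le\tau\sigma\Lambda$.
The variant then follows from Theorem~\ref{thm:main}(ii).

\paragraph{Corollary~3.5.}
The printed constant differs from our $\Lambda_\sigma$ in two ways. It omits the
factor $\tau$ in the exponent, although this factor is present in the first
estimate of its proof. It also takes the infimum over all $\sigma$, and the
corollary assumes that this infimum is nonnegative. Once $\tau$ is restored, the
corollary follows from Proposition~\ref{prop:softmax}, because $\Lambda_\sigma$
is at least its infimum.

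We keep $\sigma$ fixed because the infimum makes the printed statement vacuous.
Choose $c>0$ with $\Pr_\theta(\nrm{g(y)}\le c)>1-\delta$, so that
$\Gamma_\delta(\xi)\le c\nrm{\xi}$. Suppose that $r:=\nrm{g(y_0)}>0$ for some
$y_0$. Restricting to the event that $y=y_0$ and $\nrm{\xi}\le\sigma r/(2c)$
gives
\[
\E_{\xi\sim\nu}\E_\theta\big[e^{\sigma\nrm{g(y)}-\Gamma_\delta(\xi)}\big]
\ge p_\theta(y_0)\,\Pr\big(\nrm{Z}\le r/(2c)\big)\,e^{\sigma r/2}.
\]
The right side exceeds one for large $\sigma$, so the printed constant is
negative. If instead $g$ vanishes identically, the constant is zero, and no
finite $\sigma$ meets the corollary's requirement.

\end{document}
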